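# ONE HEAD, ONE STEP: AN ELEMENTARY PROOF OF THE LAG-ISOLATION BOUND FOR INPUT-INDEPENDENT SSD LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the Delay-SSD paper says that a linear mixture of input-independent scalar-decay heads needs $W+1$ heads to isolate the token at distance $W\ge1$, or $W$ heads if it has a skip connection, at any state size. The original proof merges equal decays and evaluates two Vandermonde determinants. We prove the full theorem from one observation: a subtraction removes one head from the kernel and moves its first nonzero value one step earlier. The argument uses no determinant, polynomial expansion, dimension count or division. The subtraction is classical. What we remove is the second half of the classical argument, which returns from the shortened sum to the original one. We also shorten the proof of the averaged version for input-dependent heads on i.i.d. tokens with finite means.

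## 1 INTRODUCTION

A head of Mamba-2 (Dao & Gu, 2024), in the formulation called structured state space duality (SSD), multiplies its whole state by one scalar at each step. When its parameters do not depend on the input, its response to a token is a geometric sequence. A layer can ignore the most recent tokens only by making these sequences cancel.

Anonymous (2027) motivate Delay-SSD by bounding how long the cancellation can last. Their Theorem 1 states that $n_h$ such heads cannot cancel at $n_h$ initial distances without cancelling at all of them, while a single head with a lagged input can wait as long as desired.

The known proofs solve a linear system, build a recurrence of order $n_h$, count dimensions, or eliminate the heads and then substitute back. We eliminate heads while following a single value of the kernel, the first nonzero one. Elimination leaves that value unchanged, so there is nothing to substitute back. The note has three parts.

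- **A proof of the full theorem** (§3.1): one identity and one induction cover input-independent heads with or without the skip, including repeated decays and matrix-valued mixing.
- **Two by-products** (§3.2, §3.3): for input-dependent heads on i.i.d. tokens with finite means, a one-step recursion replaces the original term-by-term expansion. For input-independent heads, the subtraction gives an explicit input on which a delay longer than $n_h$ fails.
- **A comparison with the known proofs** (§3.4): we list the steps saved. The saving over the best textbook arguments is small, and we claim no new technique.

## 2 SETTING

### 2.1 Background: the SSD head

Starting from $\mathbf S_0=0\in\mathbb R^{N\times C}$, a head computes

$$\mathbf S_t=\alpha_t\mathbf S_{t-1}+\Delta_t\mathbf k_t\mathbf v_t^\top,\qquad \mathbf o_t=\mathbf S_t^\top\mathbf q_t+D\mathbf v_t. \tag{1}$$

Here $\mathbf k_t,\mathbf q_t\in\mathbb R^N$, $\mathbf v_t\in\mathbb R^C$, $\Delta_t>0$, and $\alpha_t=e^{-A\Delta_t}$ with $A>0$. The matrix $D$ is the *skip*. A *layer* has $n_h$ heads and outputs $\sum_jU_j\mathbf o^{(j)}_t$ for fixed matrices $U_j$.

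The layer is *input-independent* if each head's $\Delta,\mathbf k,\mathbf q$ are constant and its value is a fixed linear function $\mathbf v_t^{(j)}=V_jx_t$ of the token. Its *kernel* $h(\tau)$ is the coefficient of $x_{t-\tau}$ in the output at time $t$. Inputs before time $1$ are zero.

A sequence $h(0),h(1),\dots$ *isolates* $W$ if

$$h(0)=\dots=h(W-1)=0\ne h(W).$$

As in the Delay-SSD paper, nothing is required after $W$.

### 2.2 The lagged head

An input-independent Delay-SSD head with lags $\{0,W\}$ has the same readout and the update

$$\mathbf S_t=\alpha\mathbf S_{t-1}+\Delta\,\mathbf k\mathbf v_t^\top+\Delta'\,\mathbf k'\mathbf v_{t-W}^\top,\qquad \alpha=e^{-A(\Delta+\Delta')}, \tag{2}$$

where $\Delta,\Delta'>0$.

## 3 WHAT ONE HEAD BUYS

This section states the results and the mechanism behind each. Complete proofs are in Appendix A.

### 3.1 Isolating a lag

**Theorem 1** (Isolating a lag; Anonymous, 2027). *Let $W\ge1$, and let all parameters be input-independent.*

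*(a) Without the skip, a head has kernel $c\alpha^\tau$ with $c=\Delta\,\mathbf q^\top\mathbf k$, for every $N$. A layer has kernel $h(\tau)=\sum_{j=1}^{n_h}c_j\alpha_j^\tau$.*

*(b) If this kernel vanishes at $0,\dots,W-1$ and $n_h\le W$, it vanishes everywhere. In particular, isolating $W$ requires $n_h\ge W+1$.*

*(c) With the skip, isolating $W$ requires $n_h\ge W$.*

*(d) One head with lags $\{0,W\}$ can isolate $W$.*

Parts (a) and (d) are read off the recurrence. Parts (b) and (c) are the following lemma.

**Lemma 1** (One head, one step). *Let $h(\tau)=\sum_{j=1}^nc_j\alpha_j^\tau$, with real $\alpha_j$ and with $c_j$ in any real vector space. If $h$ isolates $W\ge0$, then $n>W$.*

The mechanism is the identity

$$h(\tau+1)-\alpha_nh(\tau)=\sum_{j=1}^{n-1}c_j(\alpha_j-\alpha_n)\,\alpha_j^\tau. \tag{3}$$

For $W\ge1$, the left side isolates $W-1$, and the right side has one head fewer. After $W$ such steps the sequence is still nonzero, so at least one head remains.

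### 3.2 Input-dependent heads

The original treatment of input-dependent heads fixes the target, expands its output over all sources, and sums a series with a boundary remainder. We fix the source instead. Its expected effect on the state then shrinks by the same factor at every step. Write $\mathbf Z_t=\Delta_t\mathbf k_t\mathbf v_t^\top$ and $\bar\alpha=\mathbb E[\alpha_t]$.

**Corollary 1** (Input-dependent heads). *Let the tokens be i.i.d., and let $\Delta_t,\mathbf k_t,\mathbf q_t,\mathbf v_t$ be fixed functions of $x_t$. Assume that $\mathbf q_t,\mathbf v_t,\mathbf Z_t$ and $\mathbf Z_t^\top\mathbf q_t$ have finite means, as they do for a finite vocabulary. For all $s,\tau\ge1$,*

$$\mathbb E[\mathbf o_{s+\tau}\mid x_s=a]-\mathbb E[\mathbf o_{s+\tau}]=\bar\alpha^{\,\tau-1}\,\mathbf g_s(a), \tag{4}$$

*where $\mathbf g_s$ does not depend on $\tau$ and converges pointwise as $s\to\infty$. If a layer has $n_h\le W-1$ heads and its expected change vanishes at $\tau=1,\dots,W-1$, then that change vanishes at every $\tau\ge1$. This holds for each fixed $s$ and in the limit $s\to\infty$.*

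The limiting case is Corollary 1 of Anonymous (2027).

### 3.3 Delays

The subtraction in (3) can also be applied to the input, where the pulse pair $(1,-\alpha_j)$ cancels the tail of head $j$.

**Proposition 1** (A silent input). *Consider an input-independent layer with scalar input and output, with or without the skip. Feed it the convolution*

$$x=(1,-\alpha_1)*\dots*(1,-\alpha_{n_h})$$

*at times $1,\dots,n_h+1$, followed by zeros. Its output after time $n_h+1$ is zero. For $\tau>n_h$, its error against the $\tau$-step delay after that time therefore has energy $\|x\|^2>0$.*

After normalizing $x$, this is Theorem 2 of Anonymous (2027) for SSD layers. For a general linear recurrence with fewer than $\tau$ states, they take $x$ in the null space of the map from $\tau$ past inputs to the state. We do not shorten that argument.

### 3.4 What the proof costs

Table 1 compares the proofs of Theorem 1(b) known to us. The closest is the elimination argument, which uses (3) to show that the shortened sum vanishes and must then deduce that the original sum does. Lemma 1 omits that deduction. It never asks whether the coefficients $c_j(\alpha_j-\alpha_n)$ vanish, so equal decays need no attention.

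**Table 1:** Ingredients of each proof.

| Proof | Main tool | Further work |
|---|---|---|
| Vandermonde (Anonymous, 2027) | Determinant formula | Merge equal decays, solve the system |
| Annihilating polynomial (Prony, 1795) | Expansion of $\prod_j(z-\alpha_j)$ | Derive an order-$n$ recurrence, propagate the zeros |
| Relative degree (Isidori, 1995) | Dimension bound | Show that $W+1$ shifts are independent |
| Elimination (Artin, 1944) | Identity (3), induction | Return to the original sum, by division or a second induction |
| Lemma 1 | Identity (3), induction | None |

## 4 RELATED WORK

**Sums of exponentials.** The algebra behind Theorem 1 is old. Identity (3) is the elimination step in the Dedekind–Artin proof that characters are linearly independent (Artin, 1944; see also Conrad, n.d.). It is also a discrete form of the Rolle argument for counting zeros of exponential sums. Applying it for all decays at once gives the annihilating polynomial of Prony (1795), surveyed by Plonka & Tasche (2014). The input in Proposition 1 is that polynomial's coefficient sequence.

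**The first nonzero value.** Attention to the first nonzero response is also borrowed. It defines the relative degree of a control system, which is at most the state dimension (Isidori, 1995). It also gives the lower bound on the length of a shift register whose output begins with a run of zeros (Massey, 1969). Lemma 1 combines this viewpoint with the elimination step.

**Delays in state space models.** Approximating a delay is a different question from exact isolation. François et al. (2025) bound the white-noise error of an $S$-state diagonal recurrence on a $K$-step delay below by $1-S/(K+1)$. Gupta et al. (2022) and Ran-Milo et al. (2024) show that real diagonal recurrences need exponentially large weights or dimension on shift tasks. Our proofs use none of these results.

## 5 CONCLUSION

In an input-independent SSD layer, each step by which the first response is postponed costs one head. Identity (3) matches the steps with the heads, and the isolation bound follows with no further algebra.

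**Limitations.** The proof drops the determinants of the original and the return step of the elimination argument. Against Prony's argument, the advantage is only that it handles one linear factor and never expands a product. Both proofs take a few lines, and we cannot claim a decisive gain there. An arrangement this elementary may also be folklore. Like the original, Theorem 1 concerns exact zeros in one linearly mixed layer, and Corollary 1 concerns only conditional means.

## AI USE STATEMENT

An AI system wrote this note and its proofs. They have not been formally verified.

## REFERENCES

Anonymous. Delay-SSD: Reading past the decay with lagged state updates. Under review at ICLR, 2027.

Emil Artin. *Galois Theory*. Notre Dame Mathematical Lectures 2, 2nd edition, 1944.

Keith Conrad. Linear independence of characters. Expository note, n.d. kconrad.math.uconn.edu/blurbs/galoistheory/linearchar.pdf.

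Tri Dao and Albert Gu. Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality. In *International Conference on Machine Learning*, 2024.

Alexandre François, Antonio Orvieto, and Francis Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.

Ankit Gupta, Harsh Mehta, and Jonathan Berant. Simplifying and understanding state space models with diagonal linear RNNs. arXiv:2212.00768, 2022.

Alberto Isidori. *Nonlinear Control Systems*. Springer, 3rd edition, 1995.

James L. Massey. Shift-register synthesis and BCH decoding. *IEEE Transactions on Information Theory*, 15(1):122–127, 1969.

Gerlind Plonka and Manfred Tasche. Prony methods for recovery of structured functions. *GAMM-Mitteilungen*, 37(2):239–258, 2014.

Gaspard Riche de Prony. Essai expérimental et analytique. *Journal de l'École Polytechnique*, 1(2):24–76, 1795.

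Yuval Ran-Milo, Eden Lumbroso, Edo Cohen-Karlik, Raja Giryes, Amir Globerson, and Nadav Cohen. Provable benefits of complex parameterizations for structured state space models. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2410.14067.

## A PROOFS

**Lemma 1 (one head, one step).** Induct on $W$. Since $h\ne0$, we have $n\ge1$, which settles $W=0$. For $W\ge1$, the sequence

$$g(\tau)=h(\tau+1)-\alpha_nh(\tau)=\sum_{j=1}^{n-1}c_j(\alpha_j-\alpha_n)\,\alpha_j^\tau$$

vanishes for $\tau<W-1$, and $g(W-1)=h(W)\ne0$. It has $n-1$ terms and isolates $W-1$, so $n-1>W-1$. □

**Theorem 1 (isolating a lag).**

(a) Unrolling (1) gives $\mathbf o_t=\sum_{\tau\ge0}\Delta(\mathbf q^\top\mathbf k)\alpha^\tau\mathbf v_{t-\tau}+D\mathbf v_t$. Summing over heads gives the layer's kernel, with $c_j=\Delta_j(\mathbf q_j^\top\mathbf k_j)U_jV_j$. The skip changes only $h(0)$.

(b) A nonzero kernel that vanishes at $0,\dots,W-1$ isolates some $W'\ge W$. Lemma 1 then gives $n_h>W$.

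(c) The sequence $h(\tau+1)=\sum_j(c_j\alpha_j)\alpha_j^\tau$, $\tau\ge0$, does not involve the skip and isolates $W-1$. Lemma 1 gives $n_h>W-1$.

(d) In (2), take $\mathbf k=0$, $D=0$ and $\mathbf q^\top\mathbf k'=1$. The kernel is $0$ for $\tau<W$ and $\Delta'\alpha^{\tau-W}$ for $\tau\ge W$. □

**Corollary 1 (input-dependent heads).** Fix $s$ and $a$, and put

$$\mathbf d_t=\mathbb E[\mathbf S_t\mid x_s=a]-\mathbb E[\mathbf S_t],\qquad \mathbf e=\mathbb E[\alpha_t\mathbf q_t].$$

By (1),

$$\mathbf S_t=\alpha_t\mathbf S_{t-1}+\mathbf Z_t,\qquad \mathbf o_t=\mathbf S_{t-1}^\top(\alpha_t\mathbf q_t)+\big(\mathbf Z_t^\top\mathbf q_t+D\mathbf v_t\big).$$

For $t>s$, the token $x_t$ is independent of $(\mathbf S_{t-1},x_s)$. Hence $\mathbf d_t=\bar\alpha\,\mathbf d_{t-1}$, and the expected change in $\mathbf o_t$ is $\mathbf d_{t-1}^\top\mathbf e$. This is (4), with $\mathbf g_s(a)=\mathbf d_s^\top\mathbf e$.

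At the source itself,

$$\mathbf d_s=(\alpha(a)-\bar\alpha)\,\mathbb E[\mathbf S_{s-1}]+\mathbf Z(a)-\mathbb E[\mathbf Z_1].$$

Since $\mathbb E[\mathbf S_t]=\bar\alpha\,\mathbb E[\mathbf S_{t-1}]+\mathbb E[\mathbf Z_1]$ and $0<\bar\alpha<1$, the mean state converges. So does $\mathbf g_s(a)$.

For fixed $s$ or in the limit, the layer's expected change at distance $\tau+1$ is $\sum_jU_j\mathbf g^{(j)}(a)\,\bar\alpha_j^{\,\tau}$, where $\mathbf g^{(j)}$ is head $j$'s $\mathbf g_s$ or its limit. By hypothesis, this sequence begins with $W-1$ zeros. If it were nonzero, Lemma 1 would give $n_h>W-1$. □

**Proposition 1 (a silent input).** Convolving $(1,\alpha_j,\alpha_j^2,\dots)$ with $(1,-\alpha_j)$ gives $(1,0,0,\dots)$. Apart from the skip, head $j$ therefore outputs a multiple of the convolution of the other $n_h-1$ pulse pairs, which ends by time $n_h$. The skip term ends by time $n_h+1$. The delayed copy of $x$ starts at time $\tau+1>n_h+1$, so the layer misses all of it. Finally, $x\ne0$ because its first entry is $1$. □
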